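# Drift Is Paid per Token, Noise Only Once: A Policy Improvement Bound for LLM Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Trust region guarantees for Large Language Models (LLMs) charge for the difference between the rollout and training policies at every token. They therefore become vacuous on long responses, even when most of that difference is noise. We extend the policy improvement bound of Qi et al. (2026) to random policies and show that only the predictable part of the difference, the **drift**, accumulates. The remaining **noise** is charged once per response. For rewards bounded by $\xi$ and a per-token Total Variation (TV) or KL radius $\delta$, the noise costs $O(\xi\delta)$, whatever the horizon $T$ and the vocabulary size. For a fixed rollout policy, the training policy may have any distribution. Without noise we recover both bounds of Qi et al. with their constants. Our bound is optimal up to an absolute constant. On explicit instances it is smaller by a factor of order $T$ than *every* valid penalty computed from the two realized policies and $\xi$. We also treat policies trained on $G$ rollouts from a noisy engine, where independent logit noise of size $\eta$ costs $O(\xi\eta^2\log 2G)$.

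## 1. Introduction

Reinforcement learning (RL) for LLMs samples responses from a rollout policy $\mu$ and optimizes a token-level surrogate for a training policy $\pi$. Qi et al. (2026, Theorem 3.2) bound the error of this surrogate in two ways: by the squared maximum TV divergence times $2\xi T(T-1)$, and by $4\xi$ times the expected sum of token-level TV divergences. Later work refines the horizon dependence and the weighting of positions (Li et al., 2025; Mao et al., 2026).

These bounds treat a discrepancy that is drawn afresh at each token in the same way as one that persists along the response. In LLM training the two policies differ both because the parameters have moved and because two engines evaluate them differently. If every such discrepancy is charged at every token, the permitted radius must shrink as responses grow.

A sharper divergence cannot remove this problem. A bound that depends only on $(\mu,\pi,\xi)$ must also cover a reward designed around the realized noise, and for that reward the error does grow with $T$. An actual verifier is fixed before the noise is drawn. We use this order of events to remove the horizon from the cost of noise.

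We make three contributions. **Policy Improvement Bound**: we replace the divergences in the bound of Qi et al. by those of the drift alone, at a horizon-free price for the noise (Section 3). A per-token trust region controls this price (Section 4). **Tightness**: we show that both terms are necessary, and separate our bound from all reward-uniform penalties (Section 5). **Trained Policies**: we allow the update to depend on the noise it encountered during rollout (Section 6).

## 2. Background

### 2.1 Policy Performance Difference

Fix a prompt, a finite vocabulary $\mathcal A$, and a nonrandom reward $R:\mathcal A^T\to[-\xi,\xi]$. Shorter responses are padded with a token that both policies emit with probability one. A *state* $s$ is a prefix of length $|s|<T$.

For a policy $\nu$, write $\nu_s=\nu(\cdot|s)$. Let $d^\nu(s)$ be the probability of the prefix $s$, let $V^\nu(s)$ be the expected reward from $s$, and let $\mathcal J(\nu)=V^\nu(\emptyset)$. For $p,f\in\mathbb R^{\mathcal A}$ we write $pf=\sum_a p(a)f(a)$. When $p$ is a distribution, $\mathrm{Var}_p f$ and $\mathrm{sd}_p f$ denote the variance and standard deviation of $f$ under $p$.

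The surrogate and its error are

$$
L'_\mu(\pi)=\sum_s d^\mu(s)\,(\pi_s-\mu_s)V^\mu(s\,\cdot),\qquad
\Delta=L'_\mu(\pi)-\big(\mathcal J(\pi)-\mathcal J(\mu)\big).
$$

When each $\pi_s$ is supported within $\mu_s$, the surrogate equals $\mathbb E_{y\sim\mu}[R(y)\sum_t(r_t-1)]$ with $r_t=\pi(y_t|s_t)/\mu(y_t|s_t)$. This is the form used by Qi et al.

### 2.2 Policy Improvement Bound

**Theorem 2.1** (Qi et al., 2026, Theorem 3.2). *For any two policies,*

$$
\Delta\le 2\xi T(T-1)\max_s D_{\rm TV}(\mu_s\|\pi_s)^2,\qquad
\Delta\le 4\xi\sum_s d^\mu(s)D_{\rm TV}(\mu_s\|\pi_s).
$$

We also use the squared Hellinger distance $H^2(p,q)=\sum_a(\sqrt{p(a)}-\sqrt{q(a)})^2$. It satisfies the standard inequalities $H^2\le 2D_{\rm TV}$ and $H^2\le D_{\rm KL}$.

## 3. Trust Region Under Policy Noise

Let $(\mu,\pi)$ now be random, and let $\mathbb E$ denote expectation over this randomness. Choose any σ-fields $\mathcal F_0\supseteq\dots\supseteq\mathcal F_T$ such that $(\mu_s,\pi_s)$ is $\mathcal F_{|s|}$-measurable. For example, $\mathcal F_t$ may be generated by the policies at all states of length at least $t$. Write $\mathbb E_s$ and $\mathbb V_s$ for expectation and variance given $\mathcal F_{|s|+1}$, and set

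$$
\bar\mu_s=\mathbb E_s\mu_s,\qquad \bar\pi_s=\mathbb E_s\pi_s,\qquad m_s=\tfrac12(\bar\mu_s+\bar\pi_s).
$$

The *drift* is $\bar\pi_s-\bar\mu_s$, the part of the discrepancy that can be predicted from later positions. The *noise* is the remainder,

$$
\zeta_s=(\pi_s-\mu_s)-(\bar\pi_s-\bar\mu_s).
$$

If the randomness is independent across positions, the example above makes $\bar\mu$ and $\bar\pi$ the mean policies. A *noise level* is any constant $\tau\ge0$ such that, almost surely,

$$
\mathbb V_s(\zeta_sf)\le\tau^2\,\mathrm{Var}_{m_s}f\qquad\text{for all }s\text{ and }f\in\mathbb R^{\mathcal A}. \tag{1}
$$

Thus $\tau$ concerns one token at a time. We restrict only the rollout policy.

**Assumption R.** *The policy $\bar\mu$ is nonrandom, and for some $\sigma\le\frac12$, almost surely,*

$$
\mathbb V_s(\mu_sf)\le\sigma^2\,\mathrm{Var}_{\bar\mu_s}f\qquad\text{for all }s\text{ and }f. \tag{2}
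$$

Every fixed $\mu$ satisfies this with $\sigma=0$. The noise in $\mu_s$ may be correlated with the noise in $\pi_s$, and with the noise at other states of the same length.

**Theorem 3.1** (Drift–Noise Identity). *With $h=V^\pi-V^\mu$, we have $-\Delta=A+N$, where*

$$
A=\sum_s d^\mu(s)(\bar\pi_s-\bar\mu_s)h(s\,\cdot),\qquad N=\sum_s d^\mu(s)\,\zeta_sh(s\,\cdot).
$$

This is a rearrangement of the performance difference identity (Kakade & Langford, 2002; Qi et al., 2026). The work lies in bounding the two terms, since $h$ itself contains the noise of all later positions. We measure the drift by

$$
\epsilon=\max_s D_{\rm TV}(\bar\mu_s\|\bar\pi_s),\quad
\bar D=\mathbb E\sum_s d^{\bar\mu}(s)D_{\rm TV}(\bar\mu_s\|\bar\pi_s),\quad
K=\mathbb E\sum_s d^{\bar\mu}(s)H^2(\bar\mu_s,\bar\pi_s).
$$

**Theorem 3.2** (Policy Improvement Bound Under Noise). *There is an absolute constant $C$ such that, under Assumption R,*

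$$
\mathbb E|\Delta|\le 2\xi T(T-1)\epsilon^2+C\xi\tau(\tau+T\epsilon)\qquad\text{if }\bar\pi\text{ is nonrandom}, \tag{3}
$$

$$
\mathbb E|\Delta|\le 4\xi\bar D+C\xi\tau\big(\tau+\sqrt{\bar D}\big), \tag{4}
$$

$$
\mathbb E|\Delta|\le C\xi\,(K+\tau^2). \tag{5}
$$

*If the drift vanishes and $\sigma+\tau<1$, then*

$$
\sqrt{\mathbb E\Delta^2}\le\frac{\tau^2}{(1-\sigma^2)(1-\sigma-\tau)}\sqrt{\mathrm{Var}_{y\sim\bar\mu}R(y)}. \tag{6}
$$

Let $B$ be any applicable right-hand side. Then

$$
\mathbb E[\mathcal J(\pi)-\mathcal J(\mu)]\ge\mathbb E L'_\mu(\pi)-B.
$$

By Markov's inequality, the realized policies also satisfy $\mathcal J(\pi)-\mathcal J(\mu)\ge L'_\mu(\pi)-B/\alpha$ with probability at least $1-\alpha$.

For a fixed pair of policies we may take $\tau=0$, and (3) and (4) give exactly the two penalties of Theorem 2.1. For random policies the drift can be far smaller than the realized divergence. In particular, $K$ can be zero while $\mu$ and $\pi$ generate almost disjoint sets of responses.

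Appendix A proves both theorems.

## 4. Controlling the Noise Level

The noise term is controlled by a per-token trust region whose radius does not depend on $T$. Under an additional condition, the Binary divergences of Qi et al. suffice. These compare the two-point distributions $(\mu_s(a),1-\mu_s(a))$ and $(\pi_s(a),1-\pi_s(a))$.

**Proposition 4.1.**

1. *If, almost surely at every state, $D_{\rm TV}(\mu_s\|\pi_s)\le\delta$ or $D_{\rm KL}(\mu_s\|\pi_s)\le\delta$, then (1) holds with $\tau^2=4\delta$.*
2. *Suppose instead that the Binary TV or Binary KL divergence of every token at every state is almost surely at most $\delta$. If $\mathbb E_s[\zeta_s(a)\zeta_s(b)]\le0$ for all $s$ and $a\ne b$, then (1) holds with $\tau^2=8\delta$.*

In both cases, under Assumption R,

$$
\mathbb E[\mathcal J(\pi)-\mathcal J(\mu)]\ge\mathbb E L'_\mu(\pi)-O\big(\xi(K+\delta)\big).
$$

For comparison, under a TV radius $\delta$, Theorem 2.1 charges $\xi\min\{2T(T-1)\delta^2,\,4T\delta\}$ even when there is no drift. The proof is in Appendix B.

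## 5. Analysis on Tightness

Call a function $P(\mu,\pi,\xi)$ a *reward-uniform penalty* if $\Delta\le P(\mu,\pi,\xi)$ for every reward bounded by $\xi$. This class contains Theorem 2.1, the bounds of Li et al. (2025) and Mao et al. (2026), and any other bound on $\Delta$ built from $\xi$, $T$ and divergences of the realized policies.

**Theorem 5.1.** *Let $T\ge2$, $0<\tau\le\frac12$ and $\mathcal A=\{-1,1\}$. Let $\mu$ be uniform. At position $t$, let $\pi$ choose $a$ with probability $(1+\tau\omega_ta)/2$, where $\omega_1,\dots,\omega_T$ are independent uniform signs. Then the drift is zero, $\tau$ is a noise level, and:*

1. *Every fixed reward has $\sqrt{\mathbb E\Delta^2}\le\xi\tau^2/(1-\tau)$. The reward $\xi y_1y_2$ has $|\Delta|=\xi\tau^2$.*
2. *For every realization of the signs, every reward-uniform penalty satisfies $P\ge\xi(\tau\sqrt{T/3}-2)$. If $T\tau^2\le1$, it also satisfies $P\ge\xi(T-1)\tau^2/4$.*

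Part 1 shows that the term $\tau^2$ in (5) is necessary and that the leading constant in (6) is exact. If we freeze the signs, we obtain a noiseless pair with $K\le T\tau^2$. For $T\tau^2\le1$, part 2 then gives a reward with $\Delta\ge\xi K/8$, so the term $K$ is necessary too. The proof is in Appendix C.

For example, take $T=4096$, $\tau=1/64$ and $\xi=1$:

| Guarantee | Value |
|---|---|
| Theorem 2.1 (the better of its two bounds) | $128$ |
| Best possible reward-uniform penalty | at least $0.249$ |
| Equation (6), root mean square, any fixed reward | at most $0.00025$ |

**Takeaway 1:** On noisy policies, Theorem 3.2 can improve on every reward-uniform penalty by a factor of order $T$.

## 6. Analysis on Training-Inference Mismatch

A trained policy depends on its rollouts, and hence on the noise of the rollout engine. We show that this dependence costs only a logarithm of the group size.

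**Setting.** Let $\rho_\theta$ be the policy computed without error from parameters $\theta$. For $\gamma\in\mathbb R^{\mathcal A}$, let $\mathsf T_\gamma p$ be the distribution proportional to $p(a)e^{\gamma(a)}$, so that $\gamma$ is added to the logits. The two engines compute

$$
\mu_s=\mathsf T_{\omega_s}\rho_{\theta',s},\qquad \pi_s=\mathsf T_{\omega'_s}\rho_{\theta,s},
$$

where $\theta'$ is fixed. The pairs $(\omega_s,\omega'_s)$ are independent across states and have entries in $[-\eta,\eta]$, with $\eta\le0.1$. At each state the two vectors have the same law and may be coupled arbitrarily.

We draw $G$ independent responses from $\mu$. The new parameter $\theta$ may be any measurable function of these responses, the noise at their prefixes, and independent randomness.

**Theorem 6.1.** *In this setting, for an absolute constant $C$,*

$$
\mathbb E|\Delta|\le C\xi\Big(\mathbb E\sum_s d^\mu(s)H^2(\rho_{\theta',s},\rho_{\theta,s})+\eta^2\log_2(2G)\Big).
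$$

The first term measures only the parameter update. The engines contribute $\eta^2\log_2(2G)$, although the divergence they create along a response can be of order $T\eta^2$. The proof is in Appendix D.

**Takeaway 2:** When both engines have independent noise of the same law across states, only the parameter update needs a divergence budget summed over the response.

## 7. Related Work

### 7.1 Policy Improvement Bounds

Trust region bounds originate with Kakade & Langford (2002) and Schulman et al. (2015). For LLMs, Li et al. (2025) obtain errors of order $T^{3/2}\delta$ and $T\sqrt{\delta D^{\rm seq}_{\rm KL}}$, where $\delta$ is the per-token KL radius and $D^{\rm seq}_{\rm KL}$ is the sequence-level KL divergence. They also give a position-dependent bound. Mao et al. (2026) replace one TV factor in Theorem 2.1 by a prefix-average budget. Theorem 5.1 applies to both. Yoon et al. (2026) instead change the surrogate by retaining several future ratios, while we keep it unchanged.

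### 7.2 Training-Inference Mismatch

Zhang et al. (2026) bound the gradient error under a worst-case TV mismatch between engines. Li, Zhou & Lan (2026) report that a large sequence-level offset caused by quantization need not bias a corrected update, whereas staleness can. That observation is in the same spirit as our split into drift and noise, although it concerns a different quantity.

### 7.3 Origins of the Techniques

Mannor et al. (2007) study the variance of a value function under random transitions. Our second-moment recursion is close to the uncertainty Bellman equations of O'Donoghue et al. (2018) and Luis et al. (2023). Condition (2) is a maximal-correlation bound, and its propagation parallels Witsenhausen's (1975) tensorization. Removing horizon factors through total variance and Hellinger distance is established in RL (Azar et al., 2013; Wang et al., 2024).

Step 3 of Lemma A.3 adapts the Bellman-function approach to Carleson embedding (Nazarov et al., 1999). Appendix D uses the heavy-path count of Sleator & Tarjan (1983). Our contribution is the second-order bound on the surrogate error with drift and noise present together.

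## 8. Conclusion

In the policy improvement bound for LLMs, drift accumulates over tokens and noise is charged once. The resulting penalty $K+\tau^2$ is optimal up to a constant.

The gain concerns the randomness of the policies for a fixed reward, and Theorem 5.1 shows that this restriction is unavoidable. Like Theorem 2.1, our results concern the unmasked population surrogate. We have not optimized $C$, and the value given by our proof is large. We have not measured how much of the mismatch in real engines is noise in our sense. Rollout errors that persist along a response can violate Assumption R; one must then condition on them and count them as drift.

## Appendix A. Trust Region Under Policy Noise

By scaling we take $\xi=1$. The symbol $\lesssim$ hides absolute constants, and $\|X\|_2=(\mathbb EX^2)^{1/2}$. Put $u=V^\pi$ and $v=V^\mu$, so that $|u|,|v|\le1$ and $|h|\le2$.

At a state $s$ we abbreviate

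$$
p=\bar\mu_s,\quad q=\bar\pi_s,\quad m=m_s,\quad \zeta=\zeta_s,\quad k=H^2(p,q).
$$

For a function $F$ on prefixes, $F$ stands for $F(s)$ and $F'$ for the vector $(F(sa))_a$. Products of vectors are coordinatewise. The vectors $u',v',h'$ are $\mathcal F_{|s|+1}$-measurable. Since (1) and (2) are inequalities between quadratic forms, they apply to such random vectors.

Define $\Sigma[X]=\sum_s d^{\bar\mu}(s)\,\mathbb EX_s$. For bounded $F$, telescoping gives

$$
\Sigma[pF'-F]=\mathbb E\sum_{y\in\mathcal A^T}d^{\bar\mu}(y)F(y)-\mathbb EF(\emptyset). \tag{7}
$$

In particular, the left side is at most zero if $F\ge0$ and $F$ vanishes on complete responses.

### A.1 Proof of the Drift–Noise Identity

*Proof of Theorem 3.1.* The recursions $u=\pi_su'$ and $v=\mu_sv'$ give

$$
h=\mu_sh'+(q-p)u'+\zeta u'. \tag{8}
$$

Since $h$ vanishes on complete responses, unrolling (8) yields

$$
\mathcal J(\pi)-\mathcal J(\mu)=\sum_sd^\mu(s)(\pi_s-\mu_s)u'.
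$$

Subtracting $L'_\mu(\pi)$ replaces $u'$ by $h'$. Splitting $\pi_s-\mu_s=(q-p)+\zeta$ gives the claim. ∎

### A.2 Three Lemmas

**Lemma A.1** (Accumulation). *Let each $z_s$ be bounded and $\mathcal F_{|s|}$-measurable. Then $\mathbb E\sum_sd^\mu(s)z_s=\Sigma[z]$. If also $\mathbb E_sz_s=0$ for all $s$, then*

$$
\mathbb E\Big(\sum_sd^\mu(s)z_s\Big)^2\le\frac{\Sigma[z^2]}{1-\sigma^2}.
$$

*Proof.* Set $Z=0$ on complete responses and $Z=\mu_sZ'+z_s$ at states. Then $Z(\emptyset)=\sum_sd^\mu(s)z_s$, and $Z'$ is $\mathcal F_{|s|+1}$-measurable. We have $\mathbb E_sZ=pZ'+\mathbb E_sz_s$, so (7) gives the first claim.

If $\mathbb E_sz_s=0$, then (2) and the Minkowski and Cauchy–Schwarz inequalities give

$$
\mathbb E_sZ^2\le(pZ')^2+\Big(\sigma\,\mathrm{sd}_pZ'+\sqrt{\mathbb E_sz_s^2}\Big)^2
\le(pZ')^2+\mathrm{Var}_pZ'+\frac{\mathbb E_sz_s^2}{1-\sigma^2}.
$$

The first two terms on the right sum to $p(Z'^2)$. Apply (7) to $Z^2$. ∎

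**Lemma A.2** (One-Step Change of Measure). *If $|f|\le B$, then*

$$
|(q-p)f|\le2\sqrt k\,\mathrm{sd}_pf+2Bk,\qquad \mathrm{sd}_mf\le\mathrm{sd}_pf+2B\sqrt k.
$$

*Proof.* Let $f_0=f-pf$, so that $|f_0|\le2B$. For the first claim, apply

$$
q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2
$$

to $f_0$ and use Cauchy–Schwarz. For the second, the Euclidean triangle inequality gives $\sqrt{q(f_0^2)}\le\sqrt{p(f_0^2)}+2B\sqrt k$. Now use $\mathrm{Var}_mf\le\frac12p(f_0^2)+\frac12q(f_0^2)$. ∎

The next lemma is the main estimate. It bounds the total variance of the value gap with no factor of $T$ on the noise.

**Lemma A.3** (Total Variance of the Value Gap). *Define*

$$
w_v=\mathrm{Var}_pv',\quad w_h=\mathrm{Var}_ph',\quad n=\mathbb V_sh,\quad g=2\,|\mathbb E_sh|\,|(q-p)u'|,\quad Y^2=\Sigma[g]+\Sigma[n].
$$

*Then*

$$
\Sigma[w_v]\le\frac{\mathrm{Var}_{y\sim\bar\mu}R}{1-\sigma^2}\le\frac43,\qquad \Sigma[w_h]\le Y^2. \tag{9}
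$$

*If $\tau\le\frac14$, then also*

$$
Y\le4\sqrt{\Sigma[g]}+8\tau(1+\sqrt K), \tag{10}
$$

$$
Y\lesssim\sqrt K+\tau. \tag{11}
$$

*Proof.* **Step 1: the two variance sums.** By (2),

$$
\mathbb E_sv^2\le(pv')^2+\sigma^2w_v=p(v'^2)-(1-\sigma^2)w_v.
$$

Applying (7) to $v$ gives $\mathbb Ev(\emptyset)=\mathcal J(\bar\mu)$. Applying it to $v^2$ and using Jensen's inequality then gives the first part of (9).

Let $x=ph'$, $b=(q-p)u'$ and $\tilde x=\mathbb E_sh$. By (8), $\tilde x=x+b$. Hence

$$
\tilde x^2-x^2=2\tilde xb-b^2\le g. \tag{12}
$$

It follows that $\mathbb E_sh^2=\tilde x^2+n\le p(h'^2)-w_h+g+n$. Applying (7) to $h^2$ gives the second part of (9).

**Step 2: absorbing the noise.** Lemma A.2 and $u'=v'+h'$ give

$$
\mathrm{sd}_mu'\le\sqrt{w_v}+\sqrt{w_h}+2\sqrt k. \tag{13}
$$

By (8), (1) and (2), we have $\sqrt n\le\sigma\sqrt{w_h}+\tau\,\mathrm{sd}_mu'$. Minkowski's inequality for $\Sigma$ therefore yields

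$$
\sqrt{\Sigma[n]}\le(\sigma+\tau)Y+\tau\sqrt{\Sigma[w_v]}+2\tau\sqrt K. \tag{14}
$$

For $\tau\le\frac14$, the right side is at most $\frac34Y+2\tau(1+\sqrt K)$. Since $Y$ is finite and $Y\le\sqrt{\Sigma[g]}+\sqrt{\Sigma[n]}$, we obtain (10).

**Step 3: a weighted variance sum.** For bounded random variables $X,W$ with $|W|\le1$,

$$
E[X^2W^2]=(EX)^2EW^2+2\,EX\,\mathrm{Cov}(X,W^2)+E[(X-EX)^2W^2].
$$

The last term lies in $[0,\mathrm{Var}X]$. Squaring is 2-Lipschitz on $[-1,1]$, so the middle term is at most $4|EX|\,\mathrm{sd}X\,\mathrm{sd}W$ in absolute value.

Let $c=pv'$, and note that $c^2+w_v\le1$. Applying the expansion to $(h',v')$ under $p$ gives

$$
p(h'^2v'^2)\ge x^2(c^2+w_v)-4|x|\sqrt{w_hw_v}\ge x^2\big(c^2+\tfrac34w_v\big)-16w_h.
$$

Next apply it to $(h,v)$ under $\mathbb E_s$, where $\mathbb E_sv=c$ and $\mathbb V_sv\le w_v/4$:

$$
\begin{aligned}
\mathbb E_s[h^2v^2]&\le\tilde x^2\big(c^2+\tfrac14w_v\big)+2|\tilde x|\sqrt{nw_v}+n\\
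&\le\tilde x^2\big(c^2+\tfrac12w_v\big)+5n\\
&\le x^2\big(c^2+\tfrac12w_v\big)+g+5n.
\end{aligned}
$$

The last line uses (12). Subtracting the two estimates and applying (7) to $h^2v^2$, we get

$$
\tfrac14\Sigma[x^2w_v]\le16\Sigma[w_h]+\Sigma[g]+5\Sigma[n]\le21Y^2.
$$

By (12) and $w_v\le1$, this implies $\Sigma[\tilde x^2w_v]\le85Y^2$.

**Step 4: closing the estimate.** Lemma A.2 gives $|b|\le2\sqrt k(\sqrt{w_v}+\sqrt{w_h})+2k$. Since $|\tilde x|\le2$,

$$
g\le4\sqrt k\,|\tilde x|\sqrt{w_v}+8\sqrt{kw_h}+8k.
$$

By Cauchy–Schwarz, Step 3 and (9),

$$
\Sigma[g]\le(4\sqrt{85}+8)\sqrt K\,Y+8K.
$$

Substituting into (10) and using $\tau\le\frac14$ gives $Y^2\lesssim\sqrt K\,Y+K+\tau^2$. This implies (11). ∎

### A.3 Proof of the Policy Improvement Bound: Average-Divergence Parts

Assume here and in Section A.4 that $\tau\le\frac14$. Since $\mathbb E_s[\zeta h']=0$, Lemma A.1 and (1) give

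$$
\|N\|_2\le\frac{\tau}{\sqrt{1-\sigma^2}}\sqrt{\Sigma[\mathrm{Var}_mh']}. \tag{15}
$$

Lemma A.2 bounds the last square root by $Y+4\sqrt K$. By (11),

$$
\|N\|_2\lesssim\tau(\tau+\sqrt K). \tag{16}
$$

Lemma A.1 also gives $\mathbb E|A|\le\Sigma[|(q-p)h'|]$. Since $|h'|\le2$, this is at most $4\bar D$. Together with (16) and $K\le2\bar D$, this proves (4).

Alternatively, Lemma A.2 and (11) give

$$
\mathbb E|A|\le2\sqrt K\,Y+4K\lesssim K+\tau^2.
$$

Together with (16), this proves (5).

### A.4 Proof of the Policy Improvement Bound: Max-Divergence Part

Now $\bar\pi$ is nonrandom, and $K\le2T\epsilon$. We first show that every prefix $s$ with $j$ tokens remaining satisfies

$$
\|h(s)\|_2\le2j\epsilon+C_1\tau \tag{17}
$$

for an absolute constant $C_1$.

If $j\epsilon\ge1$, this follows from $|h|\le2$. Otherwise, work in the subtree rooted at $s$. It satisfies the same hypotheses, and its value of $K$ is at most $2$. Unrolling (8) there gives

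$$
h(s)=\sum d^\mu\,(q-p)u'+\sum d^\mu\,\zeta u'.
$$

The first sum is at most $2j\epsilon$ in absolute value. By Lemma A.1, (1), (13), (9) and (11), the second has $L^2$ norm $\lesssim\tau(1+Y+\sqrt K)\lesssim\tau$. This proves (17).

Since $q-p$ is nonrandom, (17) gives

$$
\mathbb E|A|\le\sum_{t=1}^T2\epsilon\big(2(T-t)\epsilon+C_1\tau\big)=2T(T-1)\epsilon^2+2C_1\tau T\epsilon.
$$

It remains to show that $\|N\|_2\lesssim\tau(\tau+T\epsilon)$. If $T\epsilon\ge1$, this follows from (16), because $\sqrt K\le\sqrt2\,T\epsilon$.

Suppose $T\epsilon<1$. Let $M=\max_s\|h(s)\|_2$, so that $M\lesssim T\epsilon+\tau$ by (17). At each state $\mathbb Eg\le4\epsilon M$. Hence $\Sigma[g]\le4T\epsilon M$, and (10) gives $Y\lesssim T\epsilon+\tau$. Moreover,

$$
\mathrm{Var}_mh'\le w_h+\tfrac12\sum_a\big(q(a)-p(a)\big)_+\big(h(sa)-ph'\big)^2.
$$

The last term has expectation at most $2\epsilon M^2$. Therefore

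$$
\Sigma[\mathrm{Var}_mh']\le Y^2+2T\epsilon M^2\lesssim(T\epsilon+\tau)^2,
$$

and (15) completes the proof of (3).

### A.5 Proof of the Policy Improvement Bound: Remaining Cases

**Large noise.** Suppose $\tau>\frac14$. We use $|\Delta|\le2+|L'_\mu(\pi)|$ and

$$
L'_\mu(\pi)=\sum_sd^\mu(s)(q-p)v'+\sum_sd^\mu(s)\,\zeta v'.
$$

By Lemmas A.1 and A.2 and (9), the first sum has expected absolute value at most $\min\{2\bar D,\,3\sqrt K+2K\}$. The second has $L^2$ norm $\lesssim\tau(1+\sqrt K)$. Since $1<4\tau$, there is an absolute constant $C_2$ with

$$
\mathbb E|\Delta|\le\min\{2\bar D,\,3\sqrt K+2K\}+C_2\tau(\tau+\sqrt K).
$$

This gives (4) because $K\le2\bar D$. It gives (5) because $\sqrt K\le4\tau\sqrt K\le2(K+\tau^2)$. It gives (3) because $\bar D\le T\epsilon\le4\tau T\epsilon$ and $\sqrt K\le1+T\epsilon\le4\tau+T\epsilon$.

**No drift.** If $q=p$ at every state, then $A=0$, $g=0$, $K=0$ and $m=p$. Inequalities (9), (14) and (15) hold for every $\tau$. Since $Y^2=\Sigma[n]$, inequality (14) gives

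$$
Y\le\frac{\tau\sqrt{\Sigma[w_v]}}{1-\sigma-\tau}.
$$

Inequality (15) gives $\|\Delta\|_2\le\tau Y/\sqrt{1-\sigma^2}$. Inserting (9) proves (6) and completes the proof of Theorem 3.2. ∎

## Appendix B. Noise Level Under Divergence Constraints

*Proof of Proposition 4.1.* Fix $s$ and $f$, and let $f_0=f-m_sf$. With $0/0=0$, define

$$
\Lambda=\sum_a\frac{(\pi_s(a)-\mu_s(a))^2}{\pi_s(a)+\mu_s(a)}.
$$

Comparing terms gives $\Lambda\le2D_{\rm TV}$ and $\Lambda\le2H^2$, and we recall that $H^2\le D_{\rm KL}$.

For part 1, we thus have $\Lambda\le2\delta$. By Cauchy–Schwarz,

$$
\big((\pi_s-\mu_s)f\big)^2\le2\delta\,(\pi_s+\mu_s)(f_0^2).
$$

Taking $\mathbb E_s$ gives $\mathbb V_s(\zeta_sf)\le4\delta\,\mathrm{Var}_{m_s}f$.

For part 2, the same comparison for two-point distributions gives

$$
(\pi_s(a)-\mu_s(a))^2\le2\delta(\pi_s(a)+\mu_s(a)).
$$

Hence $\mathbb E_s\zeta_s(a)^2\le4\delta\,m_s(a)$. For $a\ne b$, let $c_{ab}=-\mathbb E_s[\zeta_s(a)\zeta_s(b)]\ge0$. The coordinates of $\zeta_s$ sum to zero, so $\sum_{b\ne a}c_{ab}=\mathbb E_s\zeta_s(a)^2$. Summing over unordered pairs,

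$$
\mathbb V_s(\zeta_sf)=\sum_{\{a,b\}}c_{ab}\big(f_0(a)-f_0(b)\big)^2\le2\sum_af_0(a)^2\,\mathbb E_s\zeta_s(a)^2\le8\delta\,\mathrm{Var}_{m_s}f.
$$

∎

## Appendix C. Lower Bounds

*Proof of Theorem 5.1.* Let $\mathcal F_t$ be generated by $\omega_{t+1},\dots,\omega_T$. Both mean policies are uniform, and $\sigma=0$. At position $t$ we have $\zeta_sf=\tau\omega_t(f(1)-f(-1))/2$, so (1) holds with equality. The upper bound in part 1 now follows from (6).

Fix the signs, and put $z_t=\omega_ty_t$ and $S=\sum_tz_t$. Under $\mu$, the $z_t$ are independent uniform signs, and

$$
\Delta=\mathbb E_{y\sim\mu}\Big[R(y)\Big(1+\tau S-\prod_t(1+\tau z_t)\Big)\Big]. \tag{18}
$$

For $R=\xi y_1y_2$, this equals $-\xi\tau^2\omega_1\omega_2$, which finishes part 1.

For part 2, first take $R=\xi\,\mathrm{sign}(S)$. Then (18) is at least $\xi(\tau\,\mathbb E_\mu|S|-2)$. Since $\mathbb E_\mu S^2=T$ and $\mathbb E_\mu S^4\le3T^2$, Hölder's inequality gives $\mathbb E_\mu|S|\ge\sqrt{T/3}$.

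Next take $R=\xi\cos(\phi S)$, where $\phi=\arctan(T^{-1/2})$. By symmetry $\mathbb E_\mu[S\cos(\phi S)]=0$. Also $\mathbb E_\mu[(1+\tau z_t)e^{i\phi z_t}]=\cos\phi+i\tau\sin\phi$. Therefore

$$
\Delta=\xi\cos^T\!\phi\,\Big(1-\mathrm{Re}\big(1+i\tau/\sqrt T\big)^T\Big)
=\xi\cos^T\!\phi\sum_{j\ge1}(-1)^{j+1}\binom T{2j}\Big(\frac{\tau^2}T\Big)^j.
$$

If $T\tau^2\le1$, each term of this alternating sum is at most $1/12$ of the preceding one in absolute value. Moreover, $\cos^T\phi=(1+1/T)^{-T/2}\ge e^{-1/2}$. Hence

$$
\Delta\ge\xi e^{-1/2}\cdot\frac{11}{12}\cdot\frac{(T-1)\tau^2}2\ge\frac{\xi(T-1)\tau^2}4.
$$

A reward-uniform penalty must cover both rewards. ∎

## Appendix D. Trained Policies

*Proof of Theorem 6.1.* **Conditioning on the batch.** Let $\mathcal T$ be the set of states that are prefixes of sampled responses. Let $\mathcal I$ be generated by the responses, the noise on $\mathcal T$, and the algorithm's independent randomness. Then $\theta$ is $\mathcal I$-measurable.

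Given all the noise, the probability of a particular batch depends only on the noise at that batch's prefixes. By Bayes' rule, the pairs $(\omega_s,\omega'_s)$ with $s\notin\mathcal T$ therefore keep their original product law given $\mathcal I$.

We apply Theorem 3.2 under this conditional law, with $\mathcal F_t$ generated by the noise at states of length at least $t$. On $\mathcal T$ we have $(\bar\mu_s,\bar\pi_s)=(\mu_s,\pi_s)$. Off $\mathcal T$, these are averages over the noise at $s$. Both policies are nonrandom given $\mathcal I$.

**Noise levels.** A logit perturbation with entries in $[-\eta,\eta]$ multiplies each probability by a factor in $[e^{-2\eta},e^{2\eta}]$. Thus, with $\kappa=e^{4\eta}-1<\frac12$,

$$
|\mu_s(a)-\bar\mu_s(a)|\le\kappa\,\bar\mu_s(a).
$$

Consequently $|(\mu_s-\bar\mu_s)f|\le\kappa\,\mathrm{sd}_{\bar\mu_s}f$, and the same holds for $\pi$. Concavity of the variance gives $\mathrm{sd}_{\bar\mu_s}f+\mathrm{sd}_{\bar\pi_s}f\le2\,\mathrm{sd}_{m_s}f$. We may therefore take $\sigma=\kappa$ and $\tau=2\kappa\lesssim\eta$.

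**Drift off the batch.** For nonzero Euclidean vectors,

$$
\Big\|\frac{x}{\|x\|}-\frac{x'}{\|x'\|}\Big\|\le\frac{2\|x-x'\|}{\|x\|}. \tag{19}
$$

Taking $x=e^{\gamma/2}\sqrt p$ and $x'=e^{\gamma/2}\sqrt q$ shows that

$$
H(\mathsf T_\gamma p,\mathsf T_\gamma q)\le2e^\eta H(p,q)\qquad\text{whenever }\|\gamma\|_\infty\le\eta. \tag{20}
$$

Write $k^0_s=H^2(\rho_{\theta',s},\rho_{\theta,s})$. For $s\notin\mathcal T$, the distributions $\bar\mu_s$ and $\bar\pi_s$ average over the same noise law. Joint convexity of $H^2$ and (20) give $H^2(\bar\mu_s,\bar\pi_s)\lesssim k^0_s$.

**Drift on the batch.** Let $s\in\mathcal T$, and let $a^*$ maximize $\mu_s$. We have $\mathsf T_{\omega'_s}\rho_{\theta',s}=\mathsf T_\gamma\mu_s$, where $\gamma$ is $\omega'_s-\omega_s$ shifted by a constant so that $\gamma(a^*)=0$. Then $\|\gamma\|_\infty\le4\eta$. Applying (19) to $\sqrt{\mu_s}$ and $e^{\gamma/2}\sqrt{\mu_s}$ gives

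$$
H(\mu_s,\mathsf T_\gamma\mu_s)\le2(e^{2\eta}-1)\sqrt{1-\mu_s(a^*)}.
$$

By the triangle inequality and (20),

$$
H^2(\mu_s,\pi_s)\lesssim k_s^0+\eta^2\big(1-\max_a\mu_s(a)\big).
$$

Combining the two cases, we obtain

$$
K\lesssim\sum_sd^{\bar\mu}(s)k_s^0+\eta^2\sum_{s\in\mathcal T}d^{\bar\mu}(s)\big(1-\max_a\mu_s(a)\big). \tag{21}
$$

**Counting the shared steps.** Let $G(s)$ be the number of sampled responses with prefix $s$. Call a step from $s\in\mathcal T$ to $sa$ a *halving* if $G(sa)\le G(s)/2$.

At most one token at $s$ fails to be a halving. Under $\bar\mu_s=\mu_s$, a halving therefore has probability at least $1-\max_a\mu_s(a)$. A $j$-th halving along a response requires $G2^{-(j-1)}\ge1$, so each response contains at most $\log_2(2G)$ halvings. Hence the last sum in (21) is at most $\log_2(2G)$.

Finally, $d^{\bar\mu}(s)=\mathbb E[d^\mu(s)\mid\mathcal I]$, and $k^0_s$ is $\mathcal I$-measurable. Inserting (21) and $\tau\lesssim\eta$ into (5) and averaging over $\mathcal I$ proves the theorem. ∎
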